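# ON MAXIMIZING HOMOGENEOUS POLYNOMIALS OF BOUNDED WIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homogeneous polynomial has width at most $d$ if each of its first partial derivatives can be written in terms of $d$ linear forms. Ben-Tal and Nemirovski introduced this parameter for cubics in $m$ variables and bounded their maximum over the unit cube within a factor $O(\sqrt d\,\ln m)$. We show that in every degree $k\ge3$ the sum of the absolute values of the coefficients estimates the maximum modulus over the cube within a factor $d^{O(kd)}e^{O(kd)}$, independent of $m$. In degree 2 this is false. We also prove that, for fixed $k\ge3$, the forms of bounded width are exactly the signed sums of $k$th powers of linear forms in which every variable occurs a bounded number of times. This yields a dimension-free estimate over the Euclidean ball. For cubics, we remove the logarithm from the Ben-Tal–Nemirovski bound. The remaining order $\sqrt d$ is optimal for polynomial-time algorithms unless $\mathrm{NP}\subset\mathrm{BPP}$.

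**Key words.** Polynomial optimization, tensors with low-rank slices, sums of powers, semidefinite relaxation

**AMS subject classifications.** 90C26, 90C22, 15A69

## 1. Introduction.

Our subject is the following problem.

> MaxForm: *Given a real form (homogeneous polynomial) $P$ of degree $k$ on $\mathbf R^m$, estimate*
> $$\omega(P)=\max\{|P(x)|:\|x\|_\infty\le1\}.$$

For odd $k$ this is the maximum of $P$ itself. Let $B[x^1,\dots,x^k]$ be the symmetric $k$-linear form with $P(x)=B[x,\dots,x]$, and let $e_1,\dots,e_m$ be the standard basis. Identifying linear forms with vectors, set

$$W(u)=\operatorname{span}\{B[u,v^2,\dots,v^{k-1},\cdot\,]:v^2,\dots,v^{k-1}\in\mathbf R^m\},\qquad W_i=W(e_i).$$

Then $\dim W_i$ is the least number of linear forms in which $\partial P/\partial x_i$ can be written. The *width* of $P$ is

$$d(P)=\max_i\dim W_i .$$

For $k=3$, the width is the largest rank of the matrices $B_j$ of the forms $B[e_j,\cdot,\cdot]$. It appears in the last section of Ben-Tal and Nemirovski's paper on the Matrix Cube problem [3]. They consider the semidefinite bound

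$$\omega^*(P)=\min_{\lambda,\{X^j\}}\Big\{\sum_j\lambda_j:\ \sum_jX^j\preceq\operatorname{Diag}\{\lambda\},\ X^j\succeq\pm B_j,\ j=1,\dots,m\Big\}\tag{1}$$

and prove that

$$\omega(P)\le\omega^*(P)\le7.31\sqrt{d(P)}\,\ln(m+1)\,\omega(P).\tag{2}$$

They also point out two sources of small width: sums of a few cubes, and band forms. There are others. For example, $(\sum_ix_i)^3+\sum_ix_i^3$ has width 2, contains every cubic monomial, and cannot be written in fewer than $m$ linear forms. This suggests a question.

> *Is bounded width alone enough to estimate $\omega(P)$ within a constant factor, in any fixed degree and any number of variables? And what are the forms of bounded width?*

For unrestricted forms of degree at least 3, the known polynomial-time guarantees deteriorate roughly as a power of $m$ [10, 12]. Dimension-free guarantees are known when every variable occurs in boundedly many monomials [2, 8], which is a much stronger assumption than bounded width.

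The proof of (2) uses the ranks of the slices in just one argument of $B$, and in degree 4 this information is insufficient. Indeed, the 4-linear form $\sum_jz_j(a_j^Tx)(a_j^Ty)(a_j^Tw)$ has rank-one slices in $z$. Its maximum over the product of cubes is $\max_{\|x\|_\infty\le1}\sum_j|a_j^Tx|^3$, which is NP-hard to approximate within any constant [4].

Nevertheless the answer to the first question is affirmative, and no optimization is needed. Let $\|P\|_1$ be the sum of the absolute values of the coefficients of $P$, the most naive upper bound on $\omega(P)$. Our main result is:

> (A) *If $P$ has degree $k\ge3$ and width at most $d$, then*
> $$\omega(P)\le\|P\|_1\le\frac{k^k}{k!}\,(3d)^{5d(k-1)}\,\omega(P).$$

The restriction $k\ge3$ is essential. Every nonzero quadratic form has width 1, while for an $n\times n$ Hadamard matrix $H$ the form $x^THy$ has $\|P\|_1=n^2$ and $\omega(P)\le n^{3/2}$.

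The mechanism behind (A) also answers the second question:

> (B) *A form of degree $k\ge3$ and width at most $d$ can be written as $\sum_t\pm(p_t^Tx)^k$, where every variable occurs in at most $D(k,d)$ of the linear forms $p_t^Tx$.*

The converse is immediate, so (B) characterizes bounded width. The closest algebraic results we know are those of Karam [11], who compares notions of tensor rank when the slices have bounded rank. In (B), no global rank of the tensor is assumed to be bounded.

The constants in (A) and (B) grow quickly with $d$, and we do not determine their best order. For the approximability of cubics we do obtain the best order: the factor in (2) can be replaced by $14.4\sqrt{d(P)}$, and a known reduction shows that no efficient method does essentially better, unless $\mathrm{NP}\subset\mathrm{BPP}$.

Section 2 proves (A) and turns it into an algorithm. Section 3 proves (B), and Section 4 applies it to the Euclidean ball. Section 5 treats the semidefinite bound (1).

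We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|_F$ is the Frobenius norm. Symbols such as $B[u]$ and $B[u,v]$ denote the multilinear forms obtained by fixing the first arguments of $B$. Two classical facts will be used. The first is the polarization formula

$$B[x^1,\dots,x^k]=\frac1{2^kk!}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\,P\Big(\sum_s\epsilon_sx^s\Big).\tag{3}$$

It shows that, on the unit ball of any norm, the maximum of $|B|$ is at most $k^k/k!$ times that of $|P|$. The second is Grothendieck's inequality. If $V$ has columns of unit Euclidean length and $b_j$ are finitely many integrable random vectors, then

$$\sum_j\mathbf E\|Vb_j\|_2\le K_G\max_{\|x\|_\infty\le1}\sum_j\mathbf E|b_j^Tx|,\qquad K_G<1.783.\tag{4}$$

See [13] for deterministic $b_j$. The random case follows by approximation with finitely valued vectors.

## 2. The coefficient bound.

Statement (A) follows from the existence of one probability distribution on the cube that serves all the spaces $W_i$ at once.

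**THEOREM 2.1.** *Let $P$ be a form of degree $k\ge3$ with $d(P)\le d$, where $d$ is a positive integer. Then:*

(i) *There is a random vector $y$ with values in $[-1,1]^m$ such that*

$$\mathbf E|a^Ty|\ge(3d)^{-5d}\|a\|_1\qquad\forall a\in W_1\cup\dots\cup W_m.\tag{5}$$

(ii) *One has $\omega(P)\le\|P\|_1\le\frac{k^k}{k!}(3d)^{5d(k-1)}\omega(P)$.*

*Proof.* We split the coordinates into random blocks and attach a space of dimension at most $d^3$ to each block. This will be done so that each $a\in W_i$ agrees with a vector of the attached space on a few blocks which carry, on average, a fixed fraction of $\|a\|_1$.

$1^0$. For a subspace $V\subset\mathbf R^m$, let $\pi(V)$ be its set of *pivots*, that is, the positions of the first nonzero entries of the nonzero vectors of $V$. An echelon basis shows that $|\pi(V)|=\dim V$. A vector of $V$ vanishing on $\pi(V)$ is zero, and $V\subset V'$ implies $\pi(V)\subset\pi(V')$. Put $\pi_j=\pi(W_j)$.

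By the symmetry of $B$,

$$v\perp W(u)\iff B[u,v]=0\iff u\perp W(v).\tag{6}$$

Furthermore,

$$B[u,v]\ne0\ \Longrightarrow\ \pi(W(u))\cap\pi(W(v))\ne\emptyset.\tag{7}$$

Indeed, if $B[u,v]\neq0$, then some vector $B[u,v,v^3,\dots,v^{k-1},\cdot\,]$ is nonzero, and it belongs to both $W(u)$ and $W(v)$. This is where $k\ge3$ is used.

For $K\subset[m]$ with $|K|\le d$, define

$$W_K=\sum_{l\in K}W_l,\qquad I(K)=\pi(W_K),\qquad V_K=\sum_{h\in I(K)}W_h.$$

Then $|I(K)|\le d^2$ and $\dim V_K\le d^3$. Restriction to $I(K)$ is an isomorphism of $W_K$ onto $\mathbf R^{I(K)}$. Hence for every $i$ there is a unique vector $\lambda(i,K)$ supported on $I(K)$ such that $e_i-\lambda(i,K)\perp W_K$. Set

$$F_i(K)=\pi\big(W(e_i-\lambda(i,K))\big).$$

**LEMMA 2.2.** *The set $F_i(K)$ is disjoint from $K$ and has at most $2d^3$ elements. Moreover,*

$$F_i(K)\cap\pi_j=\emptyset\ \Longrightarrow\ B[e_i,e_j]=B[\lambda(i,K),e_j].\tag{8}$$

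*Proof.* Let $u=e_i-\lambda(i,K)$. For $l\in K$ we have $u\perp W_l$, so $e_l\perp W(u)$ by (6). All vectors of $W(u)$ therefore vanish on $K$, and no pivot lies in $K$. The size bound follows from $W(u)\subset W_i+V_K$. Relation (8) is the contrapositive of (7) with $v=e_j$. □

$2^0$. The lemma suggests a search: as long as (8) does not apply, enlarge $K$ by a new element of $\pi_j$. There are at most $d$ such elements. We record the properties of this search in a general form. Part (b) will be needed in Section 3.

**LEMMA 2.3.** *Let $E$ be a finite ordered set. Suppose that to every $A\subset E$ with $|A|\le n$ there corresponds a set $G(A)\subset E\setminus A$ with $|G(A)|\le g$. Given $\Pi\subset E$ with $|\Pi|\le n$, start with $A=\emptyset$ and, while $G(A)\cap\Pi\ne\emptyset$, add the first element of this intersection to $A$. Let $\kappa(\Pi)$ be the final set. Then:*

(a) *$\kappa(\Pi)\subset\Pi$ and $G(\kappa(\Pi))\cap\Pi=\emptyset$. The map $\kappa$ takes at most $(g+1)^n$ values.*

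(b) *For a function $\phi$ with values in a linear space, put*
$$c_S=\sum_{R\subset S}(-1)^{|S\setminus R|}\phi(\kappa(R)),\qquad |S|\le n.$$
*Then $\phi(\kappa(\Pi))=\sum_{S\subset\Pi}c_S$, and at most $(g+1)^{n(n+1)}$ of the $c_S$ are nonzero.*

*Proof.* Every step adds a new element of $\Pi$, so there are at most $n$ steps. Each set has at most $g$ possible successors. Thus at most $\sum_{s\le n}g^s\le(g+1)^n$ sets are visited in all runs together, which proves (a).

The identity in (b) is Möbius inversion. Let $O$ be the union of $G(A)$ over all visited sets, so that $|O|+1\le(g+1)^{n+1}$. Since $\kappa(R)=\kappa(R\cap O)$, the terms of $c_S$ cancel in pairs unless $S\subset O$. There are at most $(|O|+1)^n$ such sets $S$. □

Apply the lemma with $E=[m]$, $G=F_i$, $n=d$ and $g=2d^3$. Call the resulting map $\kappa_i$ and its set of values $\mathcal K_i$. Then

$$|\mathcal K_i|\le(3d^3)^d,\qquad \kappa_i(\pi_j)\subset\pi_j,\qquad F_i(\kappa_i(\pi_j))\cap\pi_j=\emptyset.\tag{9}$$

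$3^0$. A single low-dimensional space is handled by Auerbach's lemma, which we use in the constructive version of [1].

**LEMMA 2.4.** *Let $V\subset\mathbf R^J$ have dimension at most $n$. There is a symmetrically distributed random vector $z\in[-1,1]^J$ with $\mathbf E|a^Tz|\ge\|a\|_1/(2n)$ for all $a\in V$.*

*Proof.* We may assume $V\ne\{0\}$. Let the $n'\le n$ columns of $M$ form a basis of $V$. Choose sign vectors $z_1,\dots,z_{n'}$ with $\det[M^Tz_1,\dots,M^Tz_{n'}]\ne0$. As long as replacing one $z_s$ by another sign vector more than doubles the modulus of the determinant, make the replacement.

At termination, Cramer's rule expresses $M^Tw$, for every sign vector $w$, as $\sum_s\beta_sM^Tz_s$ with $|\beta_s|\le2$. Hence $\|a\|_1\le2\sum_s|a^Tz_s|$ for $a\in V$. Let $z=\pm z_s$, with the sign and the index uniformly distributed. □

$4^0$. We now construct $y$. Let $p=1/(4d^2)$. Color the elements of $[m]$ independently white, red or blue, with probabilities $p$, $p$ and $1-2p$. For $|K|\le d$ let

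$$J_K=\{j:\ \pi_j\text{ has no blue element, and its set of white elements is }K\}.$$

These sets are pairwise disjoint. Given the coloring, choose independent vectors $z_K$ on the nonempty sets $J_K$ by applying Lemma 2.4 to the restriction of $V_K$ to $J_K$. Let $y$ equal $z_K$ on each $J_K$, and zero elsewhere.

Fix $i$ and $a\in W_i$. Call $K$ *good* if $K\in\mathcal K_i$ and all elements of $F_i(K)$ are blue. If $K$ is good, then (8) applies to every $j\in J_K$. Write $a$ as a sum of vectors $B[e_i,v^2,\dots,v^{k-1},\cdot\,]$, and replace $e_i$ by $\lambda(i,K)$ in each summand. The resulting vector lies in $V_K$ and, by (8), agrees with $a$ on $J_K$.

Given the coloring, the contributions of different blocks to $a^Ty$ are independent and have mean zero. Jensen's inequality and Lemma 2.4 therefore give

$$\mathbf E\big\{|a^Ty|\ \big|\ \text{coloring}\big\}\ \ge\ \frac1{2d^3}\max_{K\text{ good}}\sum_{j\in J_K}|a_j|\ \ge\ \frac1{2d^3(3d^3)^d}\sum_{K\text{ good}}\ \sum_{j\in J_K}|a_j|,\tag{10}$$

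where an empty maximum is zero.

Now fix $j$ and put $K=\kappa_i(\pi_j)$. By (9), the sets $K$, $\pi_j\setminus K$ and $F_i(K)$ are disjoint. They are, respectively, entirely white, red and blue with probability at least

$$p^d(1-2p)^{2d^3}\ge(4d^2)^{-d}\,4^{-d}.$$

On this event $K$ is good and $j\in J_K$. Averaging (10) over the coloring, we obtain

$$\mathbf E|a^Ty|\ge\frac{\|a\|_1}{2d^3(48d^5)^d}\ge(3d)^{-5d}\|a\|_1,$$

because $2d^3\le5^d$. This proves (i).

$5^0$. Put $\alpha=(3d)^{-5d}$, and let $y^2,\dots,y^k$ be independent copies of $y$. Fixing all but one of the arguments of $B[e_i]$ always produces a vector of $W_i$. We can thus apply (5) to $y^2,\dots,y^k$ in turn:

$$\mathbf E|B[e_i,y^2,\dots,y^k]|\ge\alpha\sum_{j_2}\mathbf E|B[e_i,e_{j_2},y^3,\dots,y^k]|\ge\dots\ge\alpha^{k-1}\sum_{j_2,\dots,j_k}|B[e_i,e_{j_2},\dots,e_{j_k}]|.$$

Set $y^1_i=\operatorname{sign}B[e_i,y^2,\dots,y^k]$ and sum over $i$. The absolute values of all entries of $B$ add up to $\|P\|_1$, so

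$$\mathbf E\,B[y^1,\dots,y^k]\ge\alpha^{k-1}\|P\|_1.\tag{11}$$

By (3), the left-hand side is at most $\frac{k^k}{k!}\omega(P)$. The inequality $\omega(P)\le\|P\|_1$ is trivial, and (ii) follows. □

The proof also produces a good point of the cube.

**COROLLARY 2.5.** *Fix $k\ge3$ and $d$, and put $\theta=(3d)^{-5d(k-1)}$. There is a randomized polynomial-time algorithm which, given a rational form $P$ of degree $k$ and width at most $d$, finds with probability at least $1/2$ a point $x\in[-1,1]^m$ such that*

$$|P(x)|\ge\frac{k!}{2k^k}\,\theta\,\|P\|_1.$$

*Proof.* At most $m$ blocks $J_K$ are nonempty, and the spaces $V_K$ are found by Gaussian elimination. In Lemma 2.4, choosing each initial vector and finding each replacement amounts to maximizing the modulus of a linear form over sign vectors. The determinants have polynomial bit length, so the number of doublings is polynomial. Thus $y$ can be sampled in polynomial time.

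The random variable in (11) lies in $[0,\|P\|_1]$. It is therefore at least $\theta\|P\|_1/2$ with probability at least $\theta/2$. When this happens, (3) shows that one of the $2^k$ points $k^{-1}\sum_s\epsilon_sy^s$ has the required property. Repeat $\lceil2/\theta\rceil$ times and keep the best point. □

### 2.1. Dependence on the width.

Already for $k=3$, the best factor in Theorem 2.1(ii) grows at least like $d^{3/2}$. Let $H$ be an $n\times n$ Hadamard matrix, and consider

$$P(X,Y,Z)=\operatorname{Tr}(XHYHZH)$$

as a form in the entries of three $n\times n$ matrices. It has $n^6$ coefficients equal to $\pm1$. On the cube,

$$|P|\le\|XH\|_F\|YH\|_F\|ZH\|_F\le n^{9/2}.$$

The derivative with respect to $X_{ab}$ is $\sum_f(HYH)_{bf}(ZH)_{fa}$, and the other derivatives are similar. Hence $d(P)\le2n$, while $\|P\|_1\ge n^{3/2}\omega(P)$.

We do not know whether a factor polynomial in $d$ suffices in either part of Theorem 2.1.

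**REMARK 2.1.** A polynomial factor in (5) would give a polynomial bound on the Möbius function $\mu$ of every lattice with $d$ elements. We know of no such bound in the literature; see [7, 16].

To see this, represent the lattice as an intersection-closed family $\Lambda$ of subsets of $[N]$ containing $[N]$. Index the variables by $[q]^N$, $q\ge2$, and let $E_A$ average over the coordinates outside $A$. For $P(x)=\sum_{A\in\Lambda}\sum_i(E_Ax)_i^3$, the space $W_i$ has the basis $\{E_Ae_i\}_{A\in\Lambda}$.

Since $E_AE_{A'}=E_{A\cap A'}$, the matrix $Q=\sum_A\mu(A,[N])E_A$ is an orthogonal projection. The average of $|(Qe_i)^Ty|$ over $i$ is therefore at most 1 for every $y$ in the cube. On the other hand, $Qe_i\in W_i$, and $\|Qe_i\|_1\to\sum_A|\mu(A,[N])|$ as $q\to\infty$.

## 3. Application I: the structure of forms of bounded width.

Consider a decomposition into rank-one tensors,

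$$B=\sum_{t\in T}a_t^1\otimes\dots\otimes a_t^k,\tag{12}$$

and let $O^s(i)=\{t:a^s_t(i)\ne0\}$. We call (12) *$D$-sparse in position $s$* if $|O^s(i)|\le D$ for all $i$. This limits the number of terms in which an index occurs. The vectors $a_t^s$ themselves may have full support.

**THEOREM 3.1.** *For every $k\ge3$ and $d\ge1$ there is a computable integer $D=D(k,d)$ with the following properties. If $P$ is a form of degree $k$ and width at most $d$, in any number of variables, then:*

(i) *$B$ has a decomposition (12) which is $D$-sparse in all $k$ positions.*

(ii) *$P(x)=\sum_t\pm(p_t^Tx)^k$, where every variable occurs in at most $D$ of the linear forms $p_t^Tx$.*

*Conversely, a form with a representation as in* (ii) *has width at most $D$.*

*Proof.* We first obtain sparsity in two positions, and then gain one position at a time.

$1^0$. Apply Lemma 2.3(b) to $\kappa_i$ and $\phi(K)=\lambda(i,K)$, and denote the resulting vectors by $c(i,S)$. For $R\subset S$ we have $I(\kappa_i(R))\subset I(S)$, so $c(i,S)$ is supported on $I(S)$. By (8) and (9),

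$$B[e_i,e_j]=\sum_{|S|\le d}\ \sum_{h\in I(S)}c_h(i,S)\,\mathbf 1\{S\subset\pi_j\}\,B[e_h,e_j].\tag{13}$$

The tensor $B[e_h]$ lies in $W_h^{\otimes(k-1)}$, so it is a sum of at most $d^{k-1}$ rank-one tensors. Substituting these into (13) gives a decomposition (12) with at most $d^{k+1}$ terms for each $S$.

In position 1, an index $i$ occurs only for sets $S$ with $c(i,S)\ne0$. There are at most $(3d^3)^{d(d+1)}$ of them. In position 2, an index $j$ occurs only for the at most $2^d$ subsets of $\pi_j$. The decomposition is thus sparse in positions 1 and 2, with a bound depending only on $k$ and $d$.

$2^0$. Suppose that (12) is $n$-sparse in positions $1,\dots,r$, where $2\le r<k$. For $\mathbf i=(i_1,\dots,i_r)$ put

$$O(\mathbf i)=\bigcap_{s\le r}O^s(i_s).$$

Let $B^A$ be the sum of the terms of (12) with $t\in A$, and abbreviate $B[e_{i_1},\dots,e_{i_r},e_l]$ to $B[\mathbf i,l]$. The next lemma uses a random labelling of the kind familiar from set-pair inequalities of Bollobás type [5].

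**LEMMA 3.2.** *Let $g=(d+n)(r+1)^{rn}$. For every $l\in[m]$ and every $A\subset T$ with $|A|\le n$, there is a set $G_l(A)\subset T\setminus A$ with at most $g$ elements such that*

$$O(\mathbf i)\cap G_l(A)=\emptyset\ \Longrightarrow\ B[\mathbf i,l]=B^A[\mathbf i,l].\tag{14}$$

*Proof.* Put $M(\mathbf i)=(B-B^A)[\mathbf i,l]$. The set $T\setminus A$ has property (14). Let $G$ be an inclusion-minimal subset of it with this property. By minimality, for each $t\in G$ there is a tuple $\mathbf i^t$ such that

$$M(\mathbf i^t)\ne0,\qquad O(\mathbf i^t)\cap G=\{t\}.$$

Label the elements of $G$ independently and uniformly by $0,1,\dots,r$. Call $t\in G$ *selected* if

- $t$ has label 0, and
- every other $\tau\in G\cap\bigcup_{s\le r}O^s(i^t_s)$ has a label $s\ge1$ for which $\tau\notin O^s(i_s^t)$.

At most $rn$ elements are constrained, and each has an admissible label. Hence some labelling selects at least $|G|(r+1)^{-rn}$ elements. Fix such a labelling.

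Let $t\ne t'$ be selected, and let $\mathbf i=(i^t_1,i^{t'}_2,\dots,i^{t'}_r)$. Suppose that $\tau\in O(\mathbf i)\cap G$. As $r\ge2$, the label of $\tau$ is constrained by the selection of both $t$ and $t'$. Label 0 would force $t=\tau=t'$. Label 1 would force $\tau\notin O^1(i_1^t)$, and a label $s\ge2$ would force $\tau\notin O^s(i_s^{t'})$. All of these are impossible. Thus $O(\mathbf i)\cap G=\emptyset$, and $M(\mathbf i)=0$.

Arrange the entries of $M$ in a matrix with rows indexed by $i_1$ and columns indexed by all remaining indices. We have shown that the rows $i_1^t$, for selected $t$, contain a nonsingular diagonal submatrix. Every column of the matrix lies in $W_l+\operatorname{span}\{a_t^1:t\in A\}$, so its rank is at most $d+n$. Consequently $|G|(r+1)^{-rn}\le d+n$. □

$3^0$. For each $l$, apply Lemma 2.3 with $E=T$ and $G=G_l$, taking for $\phi(A)$ the indicator vector of $A$ in $\mathbf R^T$. Denote the resulting vectors by $\gamma(l,S)$. Each $\gamma(l,S)$ is supported on $S$. Taking $\Pi=O(\mathbf i)$ and using (14), we get

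$$B[\mathbf i,l]=\sum_{S\subset O(\mathbf i)}\ \sum_{t\in S}\gamma_t(l,S)\,B^{\{t\}}[\mathbf i,l].$$

This is a new decomposition of $B$. Its terms are indexed by the pairs $(S,t)$ with $t\in S$ and $|S|\le n$, and their factors are

$$\tilde a^s_{S,t}(i)=\begin{cases}\mathbf 1\{S\subset O^s(i)\}\,a^s_t(i),&s\le r,\\ \gamma_t(i,S)\,a_t^{r+1}(i),&s=r+1,\\ a_t^s(i),&s>r+1.\end{cases}$$

It is $n2^n$-sparse in positions $1,\dots,r$ and $n(g+1)^{n(n+1)}$-sparse in position $r+1$. Starting from $1^0$ and repeating this step $k-2$ times, we obtain (i).

$4^0$. By (i), $P(x)=\sum_t\prod_s(x^Ta_t^s)$. Expand each product using the identity

$$z_1\cdots z_k=\frac1{2^kk!}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\Big(\sum_s\epsilon_sz_s\Big)^k.$$

This gives (ii), after $D$ is multiplied by $k2^k$. For the converse, $\partial P/\partial x_i$ involves only those linear forms $p_t^Tx$ which contain $x_i$. □

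The value of $D(k,d)$ given by this proof is an iterated exponential. No such value exists for $k=2$. A representation as in (ii) has at most $Dm$ nonzero parameters, so a generic quadratic form requires $D\ge(m+1)/2$.

## 4. Application II: maximization over the Euclidean ball.

Let

$$\omega_2(P)=\max\{|P(x)|:\|x\|_2\le1\}.$$

A standard upper bound on $\omega_2(P)$ is the largest singular value $\sigma(P)$ of the *unfolding* of $B$. This is the $m\times m^{k-1}$ matrix whose rows are the slices $B[e_i]$.

**PROPOSITION 4.1.** *Let $P$ have degree $k\ge3$ and width at most $d$, and let $D=D(k,d)$. Then*

$$\omega_2(P)\le\sigma(P)\le\frac{k^k}{k!}\,D^{k/2}(k+1)^{kD}\,\omega_2(P).$$

*Proof.* The first inequality follows by evaluating the unfolding on $x$ and $x^{\otimes(k-1)}$.

For the second, take the decomposition from Theorem 3.1(i), and label its terms independently and uniformly by $0,\dots,k$. For $A\subset T$ with $|A|\le D$, let $X_A^s$ consist of the indices $i$ such that no element of $O^s(i)$ has label $s$, and the elements of $O^s(i)$ with label 0 form the set $A$. For fixed $s$ these sets are disjoint. Let $B_A$ equal $B$ on the box $X_A^1\times\dots\times X_A^k$, and zero outside it.

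On this box $\bigcap_sO^s(i_s)=A$, so $B_A$ is a sum of at most $D$ rank-one tensors. In suitable orthonormal bases it has at most $D^k$ nonzero entries. Each of them is a value of $B$ at vectors of Euclidean norm at most 1. By (3),

$$\|B_A\|_F\le D^{k/2}\,\frac{k^k}{k!}\,\omega_2(P).\tag{15}$$

A given tuple $(i_1,\dots,i_k)$ lies in one of the boxes if every $t\in\bigcap_sO^s(i_s)$ has label 0, and every other $t\in\bigcup_sO^s(i_s)$ has a label $s\ge1$ with $t\notin O^s(i_s)$. This has probability at least $(k+1)^{-kD}$. Therefore, entrywise,

$$|B|\le(k+1)^{kD}\ \mathbf E\sum_A|B_A|.$$

For every labelling, the unfoldings of the tensors $|B_A|$ occupy disjoint rows and disjoint columns. The operator norm of their sum is thus at most $\max_A\|B_A\|_F$. The operator norm is convex, and it does not decrease when a matrix is replaced by an entrywise majorant of its modulus. Now (15) completes the proof. □

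## 5. Forms of degree 3: the semidefinite bound without the logarithm.

For cubics, the bound (1) has a much better guarantee than the one in Theorem 2.1.

**THEOREM 5.1.** (i) *For every cubic form $P$,*

$$\omega(P)\le\omega^*(P)\le\tfrac92K_G^2\sqrt{d(P)}\,\omega(P)\le14.4\sqrt{d(P)}\,\omega(P).\tag{16}$$

(ii) *There is an absolute constant $c>0$ such that the following holds for every sufficiently large fixed $d$. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no polynomial-time algorithm returns a number in $[\omega(P),c\sqrt d\,\omega(P)]$ for every rational cubic form $P$ of width at most $d$.*

Part (i) replaces the estimate of a Gaussian maximum in [3] by two applications of (4). This iteration is known from multilinear extensions of Grothendieck's theorem and from tripartite Bell inequalities [6, 14]. Part (ii) is Trevisan's degree reduction [15] applied to Håstad's theorem [9]. We include it to show that (i) has the right order.

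*Proof.* $1^0$. The first inequality in (16) is proved in [3, Theorem 5.1]. The duality argument there ([3, (45)–(46)]) also gives a matrix $U\succeq0$ with unit diagonal such that

$$\omega^*(P)=\sum_j\|VB_jV\|_*,\qquad V=U^{1/2},$$

where $\|\cdot\|_*$ is the sum of the singular values. Since $\operatorname{rank}(VB_jV)\le d(P)$,

$$\omega^*(P)\le\sqrt{d(P)}\sum_j\|VB_jV\|_F.\tag{17}$$

$2^0$. Let $\beta$ be the maximum of $B[x,y,z]$ over three vectors of the unit cube. By (3), $\beta\le\frac92\omega(P)$. The columns of $V$ have unit length. Applying (4) to $b_j=B_jy$, we find

$$\sum_j\|VB_jy\|_2\le K_G\,\beta\qquad\text{whenever }\|y\|_\infty\le1.$$

Now let $\xi\sim\mathcal N(0,I_m)$ and apply (4) to $b_j=B_jV\xi$:

$$\sum_j\mathbf E\|VB_jV\xi\|_2\le K_G\max_{\|y\|_\infty\le1}\sum_j\mathbf E|\xi^TVB_jy|=K_G\sqrt{\tfrac2\pi}\max_{\|y\|_\infty\le1}\sum_j\|VB_jy\|_2\le\sqrt{\tfrac2\pi}\,K_G^2\,\beta.$$

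If a matrix $M$ has singular values $\sigma_i$, then Jensen's inequality gives

$$\mathbf E\|M\xi\|_2=\mathbf E\big\|(\sigma_i|\xi_i|)_i\big\|_2\ge\sqrt{\tfrac2\pi}\,\|M\|_F.$$

Hence $\sum_j\|VB_jV\|_F\le K_G^2\beta$. Together with (17), this proves (i).

$3^0$. Let $Q$ be an average of $N$ signed monomials, each in three distinct variables. Håstad's theorem states that, for each fixed $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish $\omega(Q)\ge1-\varepsilon$ from $\omega(Q)\le\varepsilon$. Put $n=\lfloor(d-2)/4\rfloor$ and $\varepsilon=n^{-1/2}$.

Give each variable as many copies as it has occurrences, so that there are $3N$ copies in all. Draw $nN$ signed monomials independently. Each is obtained by choosing one of the $N$ monomials of $Q$ uniformly and replacing its variables by independent uniformly chosen copies. Let $P_0$ be the average of the drawn monomials.

At a fixed sign vector, the mean of $P_0$ is the value of $Q$ at the averages of the copies. By Hoeffding's inequality, with probability at least $1-2\cdot8^Ne^{-9N/2}>0.8$, the deviation from the mean is at most $3/\sqrt n$ at all sign vectors simultaneously. Both forms are multilinear, so in this case

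$$|\omega(P_0)-\omega(Q)|\le3/\sqrt n.$$

Delete every drawn monomial containing a copy that occurs in more than $2n+1$ draws, and call the resulting form $P$. Then $d(P)\le4n+2\le d$.

Each draw contains a given copy with probability $1/N$. By Chebyshev's inequality, a given draw is deleted with probability at most $3/n$. By Markov's inequality, with probability at least $0.9$ the deleted fraction is at most $30/n$. Thus, with probability at least $0.7$,

$$|\omega(P)-\omega(Q)|\le3/\sqrt n+30/n.$$

The two cases for $Q$ then become $\omega(P)\ge1-O(d^{-1/2})$ and $\omega(P)\le O(d^{-1/2})$. For a sufficiently small absolute constant $c$, an algorithm as in (ii) would distinguish them. □
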